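\documentclass[onecolumn,letterpaper,10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\kk}{\mathsf{k}}
\newcommand{\kc}{\mathsf{c}}
\newcommand{\kq}{\mathsf{q}}
\newcommand{\kn}{\mathsf{ns}}
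\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Coding for classical-quantum multiple access channels
attacked by networks of listening jammers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study classical-quantum arbitrarily varying multiple access channels whose
state is set by several jammers. The jammers first observe the whole
transmission through a memoryless classical channel, and they cannot
communicate with each other. All alphabets and the output dimension are finite,
the number of senders is arbitrary, and the error is averaged over messages.
When each sender shares an independent secret key with the receiver, we obtain
a single-letter capacity region in two cases. In the first, the jammers share
classical randomness and the observation channel is arbitrary. In the second,
they share entanglement or non-signalling boxes and independently observe
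disjoint groups of senders. The formula minimizes mutual informations over the
Bell correlations available to the jammers, and it is achieved by a decoder
that does not depend on the channel.
We then remove the keys. Against one jammer who reads all codewords, we
determine the deterministic code capacity region whenever confusability of
inputs is transitive. Against several jammers who read the codewords of
disjoint groups of senders, this region equals the keyed one whenever no two
inputs are confusable. As a consequence, with two senders and two entangled
jammers, no algorithm approximates the sum capacity within any fixed additive
constant, even for classical outputs.
\end{abstract}

\section{Introduction}
\subsection{Arbitrarily varying channels with a listening jammer}
In an arbitrarily varying channel \cite{BBT}, a jammer selects a state for
every channel use, and the code has to withstand every selection. Most of the
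theory concerns a \emph{blind} jammer, who knows the code but nothing about
what is being sent. For classical-quantum channels this case was solved by
Ahlswede and Blinovsky \cite{AB}. Blind jammers with inputs entangled across
channel uses are treated in \cite{BDNW,CYB}.

A jammer who can disturb a transmission can often listen to it as well. For one
sender who shares a secret key with the receiver, the classical capacity is
known when the jammer reads the codeword \cite{CCG} or a noisy version of it
\cite{Sar}. Boche, Cai and Cai \cite{BCC} solved the classical-quantum case for
a jammer who reads the codeword. Without a key, the problem with such a jammer
is equivalent to coding under the maximal error criterion, and it contains
Shannon's zero-error problem \cite{Ahl70}. Csisz\'ar and K\"orner \cite{CK81}
gave a lower bound for classical channels, which is tight when no two inputs
are confusable. For quantum outputs, \cite{BBJN} determines when this capacity
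is positive.

\subsection{Multiple access channels with several jammers}
The classical arbitrarily varying multiple access channel was solved in
\cite{Jahn,Gub,AC,PS}. Dasgupta, Warsi and Hayashi \cite{DWH} treated its
classical-quantum version (CQ-AVMAC) by means of universal independence tests.
The jammer is blind in all these works. Zhang \cite{Zhang} studied the
positivity of zero-error rates for classical multiple access channels whose
jammer reads the codewords. We know of no earlier capacity region for a
CQ-AVMAC with a listening jammer.

With several senders, listening raises a new issue. A jammer located near one
sender hears something different from a jammer located near another. To cause
damage they have to coordinate, so they are playing a nonlocal game whose
questions come from the senders. Since each of them hears a whole block before
acting, they play $n$ copies of this game in parallel, and collective
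strategies can do better than letterwise ones in repeated games. It is
therefore unclear whether a single-letter formula should exist, and whether
entanglement between the jammers matters.

Theorem \ref{thm:rand} gives such a formula for random codes. It covers every
network of classical jammers, and it covers entangled and non-signalling
jammers who observe disjoint groups of senders. Theorem \ref{thm:det} treats
deterministic codes under noiseless observation and is exact under conditions
on which inputs are confusable. Theorem \ref{thm:undec} shows that entanglement
between the jammers can turn an arbitrarily large region into an arbitrarily
small one, and that the resulting single-letter region is uncomputable. Table
\ref{tab} places the coding theorems among earlier studies.

\begin{table}[ht]
\caption{Knowledge of the jammer and related studies}\label{tab}
\centering
\begin{tabular}{|l|l|l|}
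\hline
Jammer and code & One sender & Several senders\\
\hline
Blind & \cite{BBT,AB} & \cite{Jahn,Gub,AC,PS,DWH}\\
\hline
Listening, with secret keys & \cite{CCG,Sar,BCC} & Theorem \ref{thm:rand}\\
\hline
Reading the codewords, without keys & \cite{CK81,BBJN} &
\cite{Zhang} (positivity), Theorem \ref{thm:det}\\
\hline
\end{tabular}
\end{table}

\subsection{Approach of universal testing and list decoding}
We start from the tests of \cite{DWH}, which are built from Hayashi's universal
states \cite{Hay}. There is one test for each set of senders, and the tests for
incomparable sets need not commute. The simultaneous decoders of
\cite{DWH,Sen,Wilde} are analyzed with wrong codewords that are independent of
the received state. A jammer who knows the codebooks destroys this
independence. We use three tools instead.

First, we combine the tests, one sender at a time, into operators that act as a
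list of polynomial size. The bound on the list is an operator inequality, so it
holds under every attack.

Second, we prove a quantum union bound for tournaments. It selects the true
message from the list by pairwise comparisons that need not be transitive. For
transitive comparisons it is the bound that Gao's inequality \cite{Gao} gives
for sequential decoding. The comparisons come either from a short key, as in
Langberg's scheme \cite{Lan}, or from separating functionals, as in
\cite{KW,CK81}.

Third, we show that the joint type of observations and states is, with high
probability, close to a correlation that the jammers could produce in a single
use. Such statements are concentration theorems for parallel repetition; see
\cite{Rao} for two classical players and \cite{BFS} for non-signalling players.
For arbitrary observations we adapt Verbitsky's use of the density
Hales--Jewett theorem \cite{Ver}, with random subspaces as in \cite{Poly}. For
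separate observations we adapt the argument for entangled games with
independent questions \cite{JPY,CS,CWY}. Our version needs only approximate
pairwise independence of the letters, so it applies to fixed codebooks.

Section \ref{sec:results} states the results, and Section \ref{sec:facts} lists
the facts that we cite. Section \ref{sec:list} develops the first two tools and
Section \ref{sec:types} the third. Sections \ref{sec:rand}, \ref{sec:det} and
\ref{sec:undec} prove the three theorems.

\section{Formulation and summary of the results}\label{sec:results}
We write $[T]=\{1,\dots,T\}$. For $V\subseteq[T]$, put $V^c=[T]\setminus V$,
$x_V=(x_t)_{t\in V}$ and $R_V=\sum_{t\in V}R_t$. Logarithms are to base two.

\begin{definition}[Channel]
A CQ-AVMAC with $T$ senders and $J$ jammers consists of states $\rho_{x,s}$ on
a space $\cH_B$ of dimension $d<\infty$ and an observation channel
$\Gamma(o|x)$. Here $x\in\cX=\prod_{t\in[T]}\cX_t$,
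$s\in\cS=\prod_{j\in[J]}\cS_j$ and $o\in\cO=\prod_{j\in[J]}\cO_j$. All these
sets are finite, and $|\cX_t|\ge2$. The observation is \emph{separated} if
$[T]$ is a disjoint union of sets $G_1,\dots,G_J$ and
$\Gamma(o|x)=\prod_j\Gamma_j(o_j|x_{G_j})$. It is \emph{direct} if moreover
$o_j=x_{G_j}$.
\end{definition}

\begin{definition}[Correlations]
We consider three compact convex sets of conditional distributions $q(s|o)$.
\begin{itemize}
\item $\cC_\kc$ consists of the mixtures of deterministic rules $s_j=f_j(o_j)$.
\item $\cC_\kq$ is the closure of the set of
$q(s|o)=\langle\psi|\bigotimes_jM_j^{o_j}(s_j)|\psi\rangle$, where $\psi$ is a
finite-dimensional $J$-partite unit vector and each $M_j^{o_j}$ is a POVM.
\item $\cC_\kn$ consists of all $q$ such that, for each $j$, the marginal of
$s_{-j}=(s_{j'})_{j'\ne j}$ does not depend on $o_j$.
\end{itemize}
For $\kk\in\{\kc,\kq,\kn\}$, a \emph{strategy of class $\kk$} at length $n$ is
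an element of the corresponding set for the alphabets $\cO_j^n$ and $\cS_j^n$.
\end{definition}

\begin{definition}[Codes]
In a \emph{random code} of length $n$, sender $t$ shares a finite-valued key
$\gamma_t$ with the receiver. The keys and the uniform messages
$\mathbf m_t\in\cM_t$ are all independent. Sender $t$ transmits a function
$X_t^n$ of $(\mathbf m_t,\gamma_t)$. The observation $O^n$ is drawn from
$\Gamma^n(\cdot|X^n)$, and $S^n$ is drawn from a strategy $q(\cdot|O^n)$. The
receiver measures $\rho_{X^n,S^n}=\bigotimes_i\rho_{X_i,S_i}$ with a POVM
$\{\Lambda^\gamma_m\}$. The error is
\[
\bar e=\max_q\E\bigl[1-\tr\Lambda^\gamma_{\mathbf m}\rho_{X^n,S^n}\bigr],
\]
where $q$ ranges over the strategies of class $\kk$. The code is
\emph{deterministic} if the keys are constant. A tuple $R\ge0$ is achievable if
there are codes with $\bar e\to0$ and $\liminf\frac1n\log|\cM_t|\ge R_t$ for
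all $t$. The closures of the sets of tuples achievable by random and by
deterministic codes are $\cR_r^\kk$ and $\cR_d^\kk$.
\end{definition}

An \emph{input ensemble} $\bP$ consists of a distribution $P_U>0$ on a finite
set $\cU$ and product distributions $P^u=\prod_tP^u_t$ on $\cX$. We define
\begin{equation}\label{eq:IV}
I_V^\kk(\bP)=\sum_uP_U(u)\min_{q\in\cC_\kk}I[X_V;B|X_{V^c}]_{P^u,q},
\end{equation}
where the conditional mutual information refers to the state
$\sum_{x,o,s}P^u(x)\Gamma(o|x)q(s|o)|x\rangle\langle x|\otimes\rho_{x,s}$.
Let $\cR^\star_\kk$ be the closure of
\[
\bigcup_\bP\bigl\{R\ge0:\ R_V\le I_V^\kk(\bP)\text{ for all }V\subseteq[T]\bigr\}.
\]

\begin{theorem}[Random code capacity region]\label{thm:rand}
Assume that $\kk=\kc$ or that the observation is separated. Then
$\cR_r^\kk=\cR^\star_\kk$. The codes can be chosen to depend only on the rates,
the input ensemble and $d$. If the observation is direct, keys of $O(\log n)$
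bits suffice.
\end{theorem}

When every $\cO_j$ is a singleton, this is the model of \cite{DWH} with a
finite state set, and the region is written with a time-sharing variable as in
\cite{PS}. For $T=J=1$ and direct observation, it is the formula of \cite{BCC}.

For deterministic codes, let $\cW_x$ be the convex hull of
$\{\rho_{x,s}\}_{s\in\cS}$. Two inputs are \emph{confusable}, written
$x\sim x'$, if $\cW_x\cap\cW_{x'}\ne\varnothing$. Sender $t$ is \emph{visible}
if some two inputs that differ only in coordinate $t$ are not confusable. Put
\begin{equation}\label{eq:DV}
D_V(\bP)=\sum_uP_U(u)\min I[X_V;X'_V|X_{V^c}],
\end{equation}
where $X$ and $X'$ both have law $P^u$, and $X'_{V^c}=X_{V^c}$ and $X\sim X'$
almost surely. Let $\cR^\circ_\kk$ be defined like $\cR^\star_\kk$, with the
constraints $R_V\le\min\{I_V^\kk(\bP),D_V(\bP)\}$.

\begin{theorem}[Deterministic code capacity region]\label{thm:det}
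Assume that the observation is direct, and that $J=1$ or every sender is
visible. Then $\cR^\circ_\kk\subseteq\cR_d^\kk\subseteq\cR^\star_\kk$.
Moreover:
\begin{enumerate}
\item[(a)] Let $J=1$ and let confusability be transitive. Write $Z$ for the
equivalence class of $X$. Then $\cR_d^\kk$ is the closure of
\begin{equation}\label{eq:trans}
\bigcup_\bP\bigl\{R\ge0:\ R_V\le\min\{I_V^\kk(\bP),\,H(Z|UX_{V^c})\}
\text{ for all }V\subseteq[T]\bigr\}.
\end{equation}
\item[(b)] If $x\sim x'$ implies $\rho_{x,s}=\rho_{x',s}$ for all $s$, then
$\cR_d^\kk=\cR^\star_\kk$.
\end{enumerate}
\end{theorem}

For $J=1$ the three classes coincide. For one sender and commuting outputs, the
inner bound is that of \cite{CK81}.

\begin{remark}
If $2|\cS|\le d^2$, then for almost every channel any $2|\cS|$ of the output
states are linearly independent. In that case no two inputs are confusable, and
(b) applies. The condition in (b) also holds for
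$\rho_{x,s}=(1-\eps)\sigma_x+\eps\tau_s$, with arbitrary states
$\sigma_x,\tau_s$ and all sufficiently small $\eps$.
\end{remark}

\begin{remark}
Both terms in \eqref{eq:trans} are needed. Let $T=2$,
$x_t=(x_t',x_t'')\in\mathbb Z_2\times\mathbb Z_3$ and $s\in\{0,1\}$. The
receiver gets $x_1''+x_2''+s\bmod3$. It also gets $x_1'+x_2'\bmod2$ with
probability $\theta>0$, and an erasure otherwise. Two inputs are confusable
exactly when their binary sums agree. Uniform inputs give
$I_V^\kk\ge\theta+\log\frac32$ for nonempty $V$, and a uniform independent $s$
shows that no ensemble does better. Hence $\cR_r^\kk$ is given by
$R_1+R_2\le\theta+\log\frac32$, and $\cR_d^\kk$ by
$R_1+R_2\le\min\{1,\theta+\log\frac32\}$.
\end{remark}

\begin{theorem}[Entangled jammers]\label{thm:undec}
Let $T=J=2$ and $o_j=x_j$, and fix a positive integer $N$. There is a family of
classical channels with rational transition probabilities, all satisfying
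$\cR_d^\kk=\cR_r^\kk=\cR^\star_\kk$ for each $\kk$, with the following
properties.
\begin{enumerate}
\item[(a)] From any Turing machine one can compute a channel in the family such
that $R_1+R_2\le1/N$ throughout $\cR_d^\kq$ if the machine halts, and
$(N,N)\in\cR_d^\kq$ if it does not.
\item[(b)] One channel in the family has $(N,N)\in\cR_d^\kc$, while
$R_1+R_2\le1/N$ throughout $\cR_d^\kq$. Another has the same gap between $\kq$
and $\kn$.
\end{enumerate}
\end{theorem}

In contrast, $\cC_\kc$ and $\cC_\kn$ are polytopes, and $|\cU|\le2^T$ suffices
by Carath\'eodory's theorem. The regions $\cR^\star_\kc$ and $\cR^\star_\kn$
can thus be approximated by a grid search.

\section{Notations and Facts}\label{sec:facts}
We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace
and Hilbert--Schmidt norms. The projector $\{A\succeq B\}$ belongs to the
nonnegative eigenvalues of $A-B$. We use the method of types and the
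inequalities of Fano and Hoeffding without comment; see \cite{CKbook} for the
first two. For a sequence $w^n$, an operator on $\cH_B^{\otimes n}$ is
\emph{$w^n$-invariant} if it commutes with every permutation of the tensor
factors that fixes $w^n$.

\begin{fact}[Universal states \cite{Hay,DWH}]\label{f:univ}
To each sequence $w^n$ over an alphabet of size $r$ one can assign a positive
definite state $\widehat\rho_{w^n}$ on $\cH_B^{\otimes n}$ with the following
properties. Permuting $w^n$ permutes the factors of $\widehat\rho_{w^n}$. The
state commutes with every $w^n$-invariant operator. Every $w^n$-invariant state
$\sigma$ satisfies $\sigma\preceq(n+1)^{rd^2}\widehat\rho_{w^n}$.
\end{fact}

On the positions carrying a given letter, $\widehat\rho_{w^n}$ is the uniform
mixture of the normalized Schur--Weyl projectors, and it is a tensor product
over the letters.

\begin{fact}[Operator Chernoff bound \cite{AW}]\label{f:chernoff}
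Let $H_1,\dots,H_M$ be independent copies of a random Hermitian matrix $H$ of
size $D$. The largest eigenvalue of $\sum_aH_a$ exceeds $\lambda$ with
probability at most $De^{-\lambda}\|\E e^H\|^M$. If $0\preceq H\preceq\I$ and
$M\,\E H\preceq\I$, this is at most $6De^{-\lambda}$, because
$e^H\preceq\I+(e-1)H$.
\end{fact}

\begin{fact}[Uhlmann and Powers--St\o rmer \cite{Wat}]\label{f:uhl}
Let $v,v'\in\cH_1\otimes\cH_2$ be vectors in finite dimension, with reduced
operators $\alpha,\alpha'$ on $\cH_2$. Some unitary $U$ on $\cH_1$ satisfies
$\|v-Uv'\|^2\le\|\alpha-\alpha'\|_1$.
\end{fact}

\begin{fact}[Gentle measurement \cite{Wat}]\label{f:gentle}
If $\rho$ is a state, $0\preceq\Lambda\preceq\I$ and $\tr\Lambda\rho\ge1-\eps$,
then $\|\rho-\sqrt\Lambda\rho\sqrt\Lambda\|_1\le3\sqrt\eps$.
\end{fact}

\begin{fact}[Density Hales--Jewett theorem \cite{FK,Poly}]\label{f:dhj}
For every finite set $\cA$ and $\eps>0$ there is an $m$ such that every subset
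of $\cA^m$ of density at least $\eps$ contains a combinatorial line. This is a
family $\{y(o)\}_{o\in\cA}$ in which $y(o)$ equals $o$ on a fixed nonempty set
of coordinates, called wildcards, and does not depend on $o$ elsewhere.
\end{fact}

\begin{fact}[$\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY}]\label{f:mip}
From any Turing machine one can compute a finite two-player game, with a
rational question distribution, whose maximal winning probability over
$\cC_\kq$ is $1$ if the machine halts and at most $1/2$ otherwise.
\end{fact}

\section{Construction of list operators from independence tests}\label{sec:list}
Fix an input ensemble $\bP$ and sequences $u^n$ whose types converge to $P_U$.
A \emph{random codeword} of sender $t$ is a sequence drawn from
$\prod_iP_t^{u_i}$. The symbol $\E_V$ denotes the average over independent
random codewords of the senders in $V$. We write $\widehat I_V(x^n,s^n)$ for
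$I[X_V;B|UX_{V^c}]$ in the state
$\frac1n\sum_i|u_i,x_i\rangle\langle u_i,x_i|\otimes\rho_{x_i,s_i}$.

\subsection{Tests for individual sequences}
Let $M_1,\dots,M_T$ be codebook sizes and $M_V=\prod_{t\in V}M_t$. Following
\cite{DWH}, we put
\[
\Pi_V(x^n)=\bigl\{\widehat\rho_{u^nx^n}\succeq
M_V\,\widehat\rho_{u^nx^n_{V^c}}\bigr\}\qquad\text{if }M_V>n^T.
\]
If $M_V\le n^T$, in particular if $V=\varnothing$, we put $\Pi_V(x^n)=\I$. Let
$g=(n+1)^{|\cU||\cX|d^2}$ and $L_0=gn^T$.

\begin{lemma}\label{lem:test}
(i) $M_V\E_V\Pi_V\preceq L_0\I$ for every $V$ and every $x^n_{V^c}$.

(ii) For each $\zeta>0$ there is $c>0$ such that, for large $n$,
\[
\widehat I_V(x^n,s^n)\ge\tfrac1n\log M_V+\zeta\quad\Longrightarrow\quad
\tr\rho_{x^n,s^n}(\I-\Pi_V(x^n))\le2^{-cn}.
\]
\end{lemma}

\begin{proof}
Both parts are trivial if $M_V\le n^T$, so assume otherwise.

(i) Let $w^n=(u^n,x^n_{V^c})$. The operator $A=\E_V\Pi_V$ is $w^n$-invariant,
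and so is the normalized projector $\sigma$ onto its top eigenspace. Hence
\[
\|A\|=\tr A\sigma\overset{a}{\le}g\,\E_V\tr\Pi_V\widehat\rho_{w^n}
\overset{b}{\le}g/M_V,
\]
where $a$ uses Fact \ref{f:univ} and $b$ uses the definition of $\Pi_V$.

(ii) Let $w^n$ be either $(u^n,x^n)$ or $(u^n,x^n_{V^c})$. Let $\bar\rho_w$ be
the mean of $\rho_{x_i,s_i}$ over the positions with $w_i=w$. Put
$\bar\rho=\bigotimes_i\bar\rho_{w_i}$ and $h=H(\bar\rho)/n$. Let $F$ be the
spectral projector of $-\frac1n\log\widehat\rho_{w^n}$ for the complement of
$[h-\zeta/2,h+\zeta/2]$.

The state $\bar\rho$ is the average output when the input and state at each
position $i$ are drawn independently from the conditional type of $(x^n,s^n)$
given $w_i$. With probability at least $1/\mathrm{poly}(n)$, the drawn sequence
is the image of $(x^n,s^n)$ under a permutation fixing $w^n$. Since $F$ is
$w^n$-invariant,
\[
\tr\rho_{x^n,s^n}F\le\mathrm{poly}(n)\,\tr\bar\rho F.
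\]
By Fact \ref{f:univ}, $\bar\rho$ and $\widehat\rho_{w^n}$ commute. Measure them
jointly in the state $\bar\rho$, obtaining eigenvalues $p$ and $\widehat p$.
Then $\widehat p\ge p/g$ always, and $\widehat p>2^{n\zeta/4}p$ has probability
at most $2^{-n\zeta/4}$. The variable $-\log p$ has mean $nh$ and is
distributed as a sum of $n$ independent variables $\xi_i\ge0$ with
$\E2^{\xi_i/2}\le\sqrt d$. By the Chernoff bound, it deviates from $nh$ by more
than $n\zeta/4$ with exponentially small probability, uniformly in
$(x^n,s^n)$. Therefore $\tr\rho_{x^n,s^n}F$ is exponentially small.

Let $F,F'$ be the projectors for the two choices of $w^n$. The two values of
$h$ are $H(B|UX)$ and $H(B|UX_{V^c})$, which differ by $\widehat I_V$. The two
universal states commute, because $\widehat\rho_{u^nx^n_{V^c}}$ is
$(u^n,x^n)$-invariant. Thus the hypothesis gives $\I-\Pi_V\preceq F+F'$.
\end{proof}

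\subsection{Combination of the noncommuting tests}
Put $L=(2n^2)^TL_0$, a polynomial in $n$ that does not depend on the codebook
sizes.

\begin{lemma}[List operators]\label{lem:list}
Draw independent random codewords $x_t^n(a_t)$ for $a_t\in[M_t]$ and $t\in[T]$.
For large $n$, the following holds with probability at least $1-e^{-n^2/2}$.
There are operators $K_a$, indexed by $a=(a_1,\dots,a_T)$ and constructed
without reference to the channel, such that
\begin{align}
\sum_aK_aK_a^\dagger&\preceq L\,\I,\label{eq:list1}\\
\|(\I-K_a)\sqrt\rho\|_2^2&\le\sum_{V\subseteq[T]}
\tr\rho\bigl(\I-\Pi_V(x^n(a))\bigr)\quad\text{for all $a$ and all states }\rho.
\label{eq:list2}
\end{align}
\end{lemma}

\begin{proof}
We reveal the codebooks one at a time. After $r$ of them we shall have, for
each $V\subseteq\{r+1,\dots,T\}$, operators $K^r_V$. They are functions of the
indices $a_1,\dots,a_r$ and of arbitrary sequences $x^n_{r+1},\dots,x^n_T$, and
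they depend only on the first $r$ codebooks. With $L_r=(2n^2)^rL_0$, they
satisfy
\begin{align}
M_V\,\E_V\sum_{a_1,\dots,a_r}K^r_VK_V^{r\dagger}&\preceq L_r\I,\label{eq:A}\\
\|(\I-K^r_V)\sqrt\rho\|_2^2&\le\sum_{V'\subseteq[r]}
\tr\rho\,(\I-\Pi_{V\cup V'})\label{eq:B}
\end{align}
for all values of the free arguments. In \eqref{eq:B} the tests are evaluated
at $(x_1^n(a_1),\dots,x_r^n(a_r),x^n_{r+1},\dots,x_T^n)$. For $r=0$ take
$K_V^0=\Pi_V$ and use Lemma \ref{lem:test}(i). For $r=T$, the operators
$K^T_\varnothing$ prove the lemma.

Let $t=r+1$ and $V\subseteq\{t+1,\dots,T\}$. Fix the sequences of the senders
in $\{t+1,\dots,T\}\setminus V$. As functions of $x_t^n$, define
\[
Y=M_V\,\E_V\sum_{a_1,\dots,a_r}K^r_{V\cup\{t\}}K^{r\dagger}_{V\cup\{t\}},
\qquad\Theta=\{L_r\I\succeq Y\},\qquad\Theta^\perp=\I-\Theta.
\]
These depend neither on $x_V^n$ nor on $a_1,\dots,a_r$. Set
\[
K'=\Theta K^r_{V\cup\{t\}}+\Theta^\perp K^r_V,
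\]
and let $K_V^t$ be $K'$ evaluated at $x_t^n=x_t^n(a_t)$. We have
$\I-K'=\Theta(\I-K^r_{V\cup\{t\}})+\Theta^\perp(\I-K^r_V)$, and the two terms
have orthogonal ranges. This gives \eqref{eq:B} at stage $t$.

Next, $(A+B)(A+B)^\dagger\preceq2AA^\dagger+2BB^\dagger$ and \eqref{eq:A} for
$V$ give
\[
M_V\,\E_V\sum_{a_1,\dots,a_r}K'K'^\dagger
\preceq2\Theta Y\Theta+2L_r\Theta^\perp=2L_rH(x_t^n),
\qquad H=\min\{Y/L_r,1\},
\]
where the minimum is taken by functional calculus. Here $0\preceq H\preceq\I$
and $H\preceq Y/L_r$. Hence \eqref{eq:A} for $V\cup\{t\}$ gives
$M_t\E_{\{t\}}H\preceq\I$. Codebook $t$ is independent of the earlier ones, so
by Fact \ref{f:chernoff},
\[
\sum_{a_t}H(x_t^n(a_t))\preceq n^2\I
\]
except with probability $6d^ne^{-n^2}$. This inequality yields \eqref{eq:A} at
stage $t$. There are at most $T2^T|\cX|^n$ choices of $t$, $V$ and the fixed
sequences, and a union bound finishes the proof.
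\end{proof}

\subsection{Selection from the list}
A \emph{tournament} on a finite set specifies, for each pair of distinct
elements, which of the two beats the other.

\begin{lemma}[Union bound for tournaments]\label{lem:tour}
Given projectors $P_a$ on a finite-dimensional space $\cH$ and a tournament on
their indices, there is a POVM $\{\Lambda_a\}$ with
\[
P_a(\I-\Lambda_a)P_a\preceq4\sum_{a'\text{ beats }a}P_aP_{a'}P_a
\qquad\text{for all }a.
\]
\end{lemma}

\begin{proof}
Let $\Phi:\bigoplus_a\operatorname{ran}P_a\to\cH$ add up the components. Define
$N$ on the direct sum by $(Nv)_{a'}=\sum_{a:\,a'\text{ beats }a}P_{a'}v_a$.
Then $\Phi^\dagger\Phi=\I+N+N^\dagger$. For $A=\I+N$,
\[
A+A^\dagger=\I+\Phi^\dagger\Phi\succeq\I,\qquad
A^\dagger A=\Phi^\dagger\Phi+N^\dagger N\succeq\Phi^\dagger\Phi.
\]
The first relation shows that $A$ is invertible with $\|A^{-1}\|\le2$. The
second shows that $C=\Phi A^{-1}$ is a contraction. Let $E_a$ project onto
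summand $a$, and put $\Lambda_a=CE_aC^\dagger$. These operators sum to at most
$\I$, and adding the remainder to one of them only improves the bound.

Let $v$ be a unit vector in summand $a$. Using $\Phi^\dagger\Phi=A+N^\dagger$,
$A^{-1}v=v-A^{-1}Nv$ and $\langle Nv,v\rangle=0$, we obtain
\[
z:=\langle\Phi v,Cv\rangle=1+\langle Nv,A^{-1}v\rangle
=1-\langle Nv,A^{-1}Nv\rangle.
\]
Therefore $\langle\Phi v,\Lambda_a\Phi v\rangle\ge|z|^2\ge
2\operatorname{Re}z-1\ge1-4\|Nv\|^2$. Finally,
$\|Nv\|^2=\sum_{a'\text{ beats }a}\|P_{a'}\Phi v\|^2$.
\end{proof}

\begin{corollary}\label{cor:select}
Let $F_a\succeq0$ satisfy $\sum_aF_a\preceq L'\I$, and let $\eps>0$. One can
assign a POVM $\{\Lambda_a\}$ to every tournament so that the following holds.
Suppose that $F_a\succeq KK^\dagger$, and that in some random tournament each
$a'\ne a$ beats $a$ with probability at most $\eps$. Then every state $\rho$
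satisfies
\[
\E\tr\rho(\I-\Lambda_a)\le2\|(\I-K)\sqrt\rho\|_2+6(\eps L')^{1/3}.
\]
\end{corollary}

\begin{proof}
Put $\theta=(\eps L')^{1/3}$ and apply Lemma \ref{lem:tour} to
$P_a=\{F_a\succeq\theta^2\I\}$. Since $\sum_{a'}P_{a'}\preceq L'\theta^{-2}\I$,
\[
\E\tr P_a\rho P_a(\I-\Lambda_a)\le4\eps L'\theta^{-2}=4\theta.
\]
Also $\|(\I-P_a)K\|^2\le\|(\I-P_a)F_a(\I-P_a)\|\le\theta^2$. Hence
\[
\|\rho-P_a\rho P_a\|_1\le2\|(\I-P_a)\sqrt\rho\|_2
\le2\|(\I-K)\sqrt\rho\|_2+2\theta.
\]
Adding the two bounds proves the claim.
\end{proof}

\section{Joint types produced by the jammers}\label{sec:types}
Let $\mu$ be a distribution on $\cO$, and let $\mu\cC_\kk$ be the set of
distributions $\mu(o)q(s|o)$ with $q\in\cC_\kk$. In this section $\widehat\pi$
is the joint type of $(O^N,S^N)$, and $\dist$ is the $\ell_1$ distance.

\subsection{Classical jammers with arbitrary observations}
\begin{lemma}\label{lem:dhj}
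Let $O^N$ be i.i.d.\ with law $\mu$, and let $S^N$ be produced by a strategy of
class $\kc$. Then $\E\dist(\widehat\pi,\mu\cC_\kc)\to0$ as $N\to\infty$,
uniformly in the strategy.
\end{lemma}

\begin{proof}
Conditioning on the shared randomness, we may assume $S^N=f(O^N)$, where the
$j$th component $f_j$ depends only on $O_j^N$. Let $\cA$ be the support of
$\mu$, and let $\widehat q_{o^N}$ be the conditional type of $f(o^N)$ given
$o^N$. We compare conditional distributions in the maximum norm over
$\cA\times\cS$. Fix $\delta,\eps>0$ and a conditional distribution $q^*$. We
claim that for large $N$, not depending on $f$,
\begin{equation}\label{eq:claim}
\Pr\{\widehat q_{O^N}\text{ is within $\delta$ of }q^*\}\ge\eps
\quad\Longrightarrow\quad q^*\text{ is within $2\delta$ of }\cC_\kc.
\end{equation}
Apply this to a finite $\delta$-net inside the set of conditional distributions
at distance more than $2\delta$ from $\cC_\kc$. As $\eps$ is arbitrary, the
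probability that $\widehat q_{O^N}$ lies in that set tends to zero. Since the
type of $O^N$ tends to $\mu$, the lemma follows.

To prove \eqref{eq:claim}, take $m$ from Fact \ref{f:dhj} for density $\eps/2$,
and take $k\ge m|\cS|/(\eps\delta^2)$. Choose disjoint $k$-element sets
$A_1,\dots,A_m\subseteq[N]$ uniformly at random, and fill the other positions
independently according to $\mu$. For $y\in\cA^m$, let $o^N(y)$ be the sequence
obtained by writing $y_l$ throughout $A_l$ for each $l$.

Fix $y$, and suppose that it prescribes the letter $o$ at $c_o$ positions. At a
sequence with letter counts $N_o$, the law of $o^N(y)$ has density
\[
\frac{\prod_{o\in\cA}N_o(N_o-1)\cdots(N_o-c_o+1)}
{N(N-1)\cdots(N-mk+1)\prod_{o\in\cA}\mu(o)^{c_o}}
\]
with respect to $\mu^N$. This density tends to $1$ in probability, so for large
$N$ the two laws differ by at most $\eps/4$ on every event. Further, given
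$o^N(y)$, the set $A_l$ is a uniform $k$-element subset of the positions that
carry $y_l$.

Call $y$ \emph{good} if $\widehat q_{o^N(y)}$ is within $\delta$ of $q^*$ and,
for each $l$, the empirical distribution of $f(o^N(y))$ on $A_l$ is within
$\delta$ of $\widehat q_{o^N(y)}(\cdot|y_l)$. By Chebyshev's inequality for
sampling without replacement, the second condition fails with probability at
most $m|\cS|/(4k\delta^2)\le\eps/4$. So each $y$ is good with probability at
least $\eps/2$. For some choice of the sets and the filling, the good $y$ have
density at least $\eps/2$, and hence contain a line $\{y(o)\}_{o\in\cA}$.

Let $l$ be a wildcard of this line, and consider the following single-use
strategy. The jammers share a uniform $i\in A_l$. Jammer $j$ forms the $j$th
component of $o^N(y(o))$, which requires only $o_j$. It applies $f_j$ and
answers with the $i$th letter of the result. For $o\in\cA$, the law of the
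answers is the empirical distribution of $f(o^N(y(o)))$ on $A_l$. This is
within $2\delta$ of $q^*(\cdot|o)$, which proves \eqref{eq:claim}.
\end{proof}

\subsection{Jammers with independent observations}
\begin{lemma}\label{lem:free}
Let $\mu=\prod_j\mu_j$. Let $W_1,\dots,W_J$ be independent finite random
variables, and let $O_j^N$ be a function of $W_j$. Let $S^N$ be produced by a
correlation of class $\kk$ in which jammer $j$ receives $W_j$ and answers
$S_j^N$. For $o\in\cO_j$ put $f^o_{j,i}=\mathbf 1\{O_{j,i}=o\}-\mu_j(o)$, and
let
\[
\eta=\max_{j,o}\frac1{N^2}\sum_{i,i'=1}^N\bigl|\E f^o_{j,i}f^o_{j,i'}\bigr|.
\]
Then $\E\dist(\widehat\pi,\mu\cC_\kk)$ is bounded by a function of $\eta$ that
depends only on $\mu$ and the alphabets and tends to zero with $\eta$.
\end{lemma}

\begin{proof}
For $\kk=\kc$ we may assume that the answers are deterministic. For $\kk=\kq$
we may assume, by continuity, that the correlation has a finite-dimensional
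realization. A \emph{product event} is an event $E=\bigcap_jE_j$ in which $E_j$
depends only on $(W_j,S_j^N)$. We first show that a product event of
probability $p>0$ satisfies
\begin{equation}\label{eq:rect}
\dist\bigl(\E[\widehat\pi|E],\mu\cC_\kk\bigr)\le\omega(\eta/p),
\end{equation}
where $\omega$ is nondecreasing, depends only on $\mu$ and the alphabets, and
tends to zero at zero. Note that $\E[\widehat\pi|E]=\frac1N\sum_i\pi_i$, where
$\pi_i$ is the law of $(O_i,S_i)$ given $E$.

\emph{Step 1: the other jammers learn little about a typical letter.}
Fix $j$. For each value $w$ of $W_j$ we define an operator $\phi_w\succeq0$.
For $\kk\in\{\kc,\kn\}$ it is diagonal, with entries
$\Pr\{W_j=w,W_{-j}=w_{-j},S^N_{-j}=s^N_{-j}\mid E\}$. For $\kk=\kq$, let
\[
\Psi=\sum_{(w_l,s_l^N)_{l\in[J]}}\ \bigotimes_{l\in[J]}
\Bigl(\sqrt{\Pr\{W_l=w_l\}}\,|w_l,s_l^N\rangle\otimes
\sqrt{M_l^{w_l}(s_l^N)}\Bigr)\psi,
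\]
where jammer $l$ holds the $l$th factor. Let $\Psi_E$ be the normalized
projection of $\Psi$ onto $E$, and put
$\phi_w=\tr_j[\,|w\rangle\langle w|\,\Psi_E\Psi_E^\dagger]$. In all cases
\begin{equation}\label{eq:dom}
\sum_w\tr\phi_w=1,\qquad\phi_w\preceq p^{-1}\Pr\{W_j=w\}\,\tau,
\end{equation}
where $\tau\succeq0$ has trace at most one and does not depend on $w$. Indeed,
omitting the restriction to $E_j$ can only increase $p\phi_w$. After that, the
sum over $s_j^N$ leaves $\Pr\{W_j=w\}$ times an operator that does not depend
on $w$, by no-signalling.

Let $\Delta^o_{j,i}=\sum_wf^o_{j,i}(w)\phi_w$ and
$A(w)=\frac1N\sum_if^o_{j,i}(w)\operatorname{sign}(\Delta^o_{j,i})$. Then
\begin{equation}\label{eq:small}
\frac1N\sum_i\|\Delta^o_{j,i}\|_1=\sum_w\tr\phi_wA(w)
\overset{a}{\le}\Bigl(\sum_w\tr\phi_wA(w)^2\Bigr)^{1/2}
\overset{b}{\le}\Bigl(\frac{\|\E A(W_j)^2\|}{p}\Bigr)^{1/2}
\overset{c}{\le}\sqrt{\eta/p}.
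\end{equation}
Here $a$ is the Cauchy--Schwarz inequality, $b$ uses \eqref{eq:dom}, and $c$
follows by expanding the square.

\emph{Step 2: construction of a single-use correlation.}
For $\kk=\kc$, the pairs $(O_{j,i},S_{j,i})$, $j\in[J]$, remain independent
given $E$. Thus $\pi_i=\prod_j\mu_{j,i}(o_j)q_{j,i}(s_j|o_j)$, where
$\mu_{j,i}(o)-\mu_j(o)=\tr\Delta^o_{j,i}$. Replacing $\mu_{j,i}$ by $\mu_j$ and
averaging over $i$ gives \eqref{eq:rect}, by \eqref{eq:small} and the convexity
of $\cC_\kc$.

For $\kk=\kn$, taking marginals in \eqref{eq:small} shows that
$\pi=\E[\widehat\pi|E]$ satisfies the linear equations
\[
\pi(o,s_{-j})=\mu_j(o_j)\,\pi(o_{-j},s_{-j}),\qquad j\in[J],
\]
up to $\sqrt{\eta/p}$. A distribution that solves them exactly has marginal
$\mu$, and its conditional distribution is non-signalling on the support of
$\mu$. It extends to an element of $\cC_\kn$ when each jammer replaces letters
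outside the support by a fixed letter inside it. Compactness now gives
\eqref{eq:rect}.

For $\kk=\kq$, let $Q^o_{j,i}$ project jammer $j$'s register onto
$\{O_{j,i}=o\}$. The reduced operators of $Q^o_{j,i}\Psi_E$ and
$\sqrt{\mu_j(o)}\Psi_E$ on the other jammers differ by $\Delta^o_{j,i}$. By
Fact \ref{f:uhl}, jammer $j$ has a unitary $U^o_{j,i}$ with
$\|(Q^o_{j,i}-\sqrt{\mu_j(o)}U^o_{j,i})\Psi_E\|^2\le\|\Delta^o_{j,i}\|_1$.
Operators of different jammers commute, and all of these are contractions.
Replacing them one at a time gives, for $o\in\cO$,
\[
\Bigl\|\prod_jQ^{o_j}_{j,i}\Psi_E-\sqrt{\mu(o)}\prod_jU^{o_j}_{j,i}\Psi_E\Bigr\|
\le\sum_j\|\Delta^{o_j}_{j,i}\|_1^{1/2}.
\]
Define $q_i\in\cC_\kq$ as follows: the jammers share $\Psi_E$, and jammer $j$
applies $U^{o_j}_{j,i}$ and measures the $i$th letter of its answer register.
Then $|\pi_i(o,s)-\mu(o)q_i(s|o)|\le2\sum_j\|\Delta^{o_j}_{j,i}\|_1^{1/2}$. By
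\eqref{eq:small}, the average over $i$ is at most $2J(\eta/p)^{1/4}$. Convexity
of $\cC_\kq$ gives \eqref{eq:rect}.

\emph{Step 3: sampling.}
Draw $k$ positions independently and uniformly. Let $\Omega$ record these
positions and the letters $(O_i,S_i)$ found there, and put $r=|\cO||\cS|$. The
empirical distribution of the sample is a function of $\Omega$, and its
expected distance from $\widehat\pi$ is at most $\sqrt{r/k}$. Hence
$\E\|\widehat\pi-\E[\widehat\pi|\Omega]\|_1\le2\sqrt{r/k}$. For fixed
positions, the values of $\Omega$ define at most $r^k$ product events. Those of
probability below $\sqrt\eta$ have total probability at most $r^k\sqrt\eta$.
Applying \eqref{eq:rect} to the others gives
\[
\E\dist(\widehat\pi,\mu\cC_\kk)\le2\sqrt{r/k}+2r^k\sqrt\eta+\omega(\sqrt\eta).
\]
The infimum of this bound over $k$ tends to zero with $\eta$.
\end{proof}

\subsection{Consequence for the empirical information}
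\begin{lemma}\label{lem:info}
Let $\zeta>0$. In each of the following situations, with probability tending to
one uniformly over the strategies of class $\kk$,
\[
\widehat I_V(X^n,S^n)\ge I_V^\kk(\bP)-\zeta\qquad\text{for all }V.
\]
\begin{enumerate}
\item[(i)] The $X_t^n$ are independent random codewords, and $\kk=\kc$ or the
observation is separated.
\item[(ii)] The observation is direct, the senders' transmissions are
independent, $X^n$ is a block of a possibly longer transmission, and
\begin{equation}\label{eq:eta}
\eta_n:=\sum_t\frac1{n^2}\sum_{i\ne i'}
\bigl\|P_{X_{t,i}X_{t,i'}}-P_t^{u_i}\times P_t^{u_{i'}}\bigr\|_1\to0.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $u$, restrict to the $N$ positions with $u_i=u$, and put
$\mu(o)=\sum_xP^u(x)\Gamma(o|x)$. In case (i) with $\kk=\kc$, the observations
at the other positions act as shared randomness, and Lemma \ref{lem:dhj}
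applies. In the remaining cases apply Lemma \ref{lem:free}, with $W_j$ the
entire observation of jammer $j$. We have $\eta\le1/N$ in (i) and
$\eta\le1/N+(n/N)^2\eta_n$ in (ii). So the distance from the joint type of
$(O_i,S_i)$ to $\mu\cC_\kk$ tends to zero in probability.

In (ii), $X_i$ is determined by $O_i$. In (i), given $(O^n,S^n)$, the $X_i$ are
independent with laws $P^u(x)\Gamma(O_i|x)/\mu(O_i)$, and the law of large
numbers applies. In both cases the joint type of $(X_i,O_i,S_i)$ approaches the
set $\{P^u(x)\Gamma(o|x)q(s|o):q\in\cC_\kk\}$. The claim follows from
\eqref{eq:IV} and the uniform continuity of conditional mutual information.
\end{proof}

\begin{remark}\label{rem:eta}
Suppose that $X_t^n$ is uniform on a list of $M$ independent random codewords.
Averaged over the list, the $t$th term of \eqref{eq:eta} is at most
$|\cX_t|/\sqrt M$. It is zero if every $P_t^u$ is a point mass.
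\end{remark}

\section{Random Code Capacity Region}\label{sec:rand}
\subsection{Achievability part of Theorem \ref{thm:rand}}
By scaling and taking the closure, it suffices to achieve a tuple $R$ such
that, for some $\bP$ and $\zeta>0$, we have $R_V+3\zeta\le I_V^\kk(\bP)$
whenever $R_V>0$. Call $(x^n,s^n)$ \emph{favourable} if
$\widehat I_V(x^n,s^n)\ge R_V+2\zeta$ whenever $R_V>0$.

Our codebooks will satisfy $\frac1n\log M_t\to R_t$, and $M_t\le n$ if $R_t=0$.
Then $\Pi_V=\I$ if $R_V=0$. So Lemma \ref{lem:test}(ii) and \eqref{eq:list2}
give
\begin{equation}\label{eq:cover}
\bigl\|(\I-K_a)\sqrt{\rho_{x^n(a),s^n}}\bigr\|_2^2\le2^{T-cn}
\qquad\text{if $(x^n(a),s^n)$ is favourable.}
\end{equation}

\subsubsection{Randomized Encoder Construction}
Let $\F$ be a finite field with $n^2L\le|\F|\le2n^2L$. If $R_t>0$, the messages
of sender $t$ are vectors $m_t\in\F^{\ell_t}$, where
$\ell_t=\lceil nR_t/\log|\F|\rceil$ is at most $n$ for large $n$. The key
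contains a uniform pair $(\alpha_t,\beta_t)\in\F^2$. The sender appends a
standard polynomial authentication tag, forming the index
\[
a_t=\Bigl(m_t,\ \beta_t+\sum_{l=1}^{\ell_t}m_{t,l}\alpha_t^l\Bigr).
\]
Thus $M_t=|\F|^{\ell_t+1}$. If $R_t=0$, there is one message, $M_t=n$, and a
uniform index $a_t\in[n]$ is part of the key. In both cases the sender
transmits $x_t^n(a_t)$ from a codebook of independent random codewords. For
now, the codebook is also part of the key.

\subsubsection{Decoding Strategy (Universal Decoder)}
An index tuple is \emph{valid} if some message tuple produces it under the
actual keys. The receiver forms a tournament in which valid tuples beat invalid
ones, and other pairs are decided by a fixed order. It applies Corollary
\ref{cor:select} with $F_a=K_aK_a^\dagger$, $L'=L$ and $\eps=n/|\F|$, and
outputs the messages contained in the resulting index. If the codebooks do not
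satisfy Lemma \ref{lem:list}, it outputs arbitrary messages.

\subsubsection{Error Analysis}
The true index tuple $a$ is uniform and independent of the $\alpha_t$. Hence
the $\alpha_t$ remain uniform given the codebooks, $a$ and $S^n$. Let
$a'\ne a$, say $a'_t\ne a_t$. Then $a'$ can be valid only if $R_t>0$, the two
indices contain different messages, and $\alpha_t$ is a root of a certain
nonzero polynomial of degree at most $n$. Since $a$ is valid, $a'$ beats $a$
with probability at most $\eps$.

The transmitted sequences are independent random codewords. By Lemma
\ref{lem:info}(i), $(X^n,S^n)$ is favourable with probability $1-o(1)$,
uniformly over strategies. As $\eps L\le1/n$, Corollary \ref{cor:select} and
\eqref{eq:cover} give
\[
\bar e\le e^{-n^2/2}+o(1)+2\cdot2^{(T-cn)/2}+6n^{-1/3}\to0.
\]

For direct observation the codebooks can be public. All $M_t$ tend to infinity,
so Remark \ref{rem:eta} and Markov's inequality provide fixed codebooks that
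satisfy both Lemma \ref{lem:list} and \eqref{eq:eta}. The same analysis
applies, with part (ii) of Lemma \ref{lem:info}. The remaining keys have
$O(\log n)$ bits. \hfill$\square$

\subsection{Converse part of Theorem \ref{thm:rand}}
Consider a code of length $n$. Let $\bP_n$ be the ensemble in which $U$ is
uniform on $[n]$ and $P^i$ is the law of $X_i$. This law is a product, because
the senders' messages and keys are independent. Fix $V$, and let $q_i$ attain
the minimum in \eqref{eq:IV} for $P^i$. The product of the $q_i$ is a strategy
of class $\kk$, and under it the channel is memoryless. With
$\cM_V=\prod_{t\in V}\cM_t$,
\begin{equation}\label{eq:conv}
(1-\bar e)\log|\cM_V|-1
\overset{a}{\le}I[\mathbf m_V;B^n|\mathbf m_{V^c}\gamma]
\overset{b}{\le}\sum_i\bigl(H(B_i|X_{V^c,i})-H(B_i|X_i)\bigr)
=nI_V^\kk(\bP_n).
\end{equation}
Step $a$ is Fano's inequality with data processing. Step $b$ uses subadditivity
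and concavity of entropy, and the fact that the output given all messages and
keys is a product state. The ensemble $\bP_n$ is the same for every $V$.
Therefore the tuple with entries $\frac1n\max\{0,(1-\bar e)\log|\cM_t|-1\}$
belongs to $\cR^\star_\kk$. This region is closed and is preserved by
decreasing rates, so it contains every achievable tuple. \hfill$\square$

\section{Deterministic Code Capacity Region}\label{sec:det}
\subsection{Achievability part of Theorem \ref{thm:det}}
It suffices to achieve tuples $R$ such that, for some $\bP$ and $\zeta>0$,
\begin{equation}\label{eq:strict}
\begin{aligned}
&R_V+3\zeta\le\min\{I_V^\kk(\bP),D_V(\bP)\}&&\text{if }R_V>0,\\
&\text{every $P_t^u$ is a point mass}&&\text{if }R_t=0.
\end{aligned}
\end{equation}
To see this, let $R$ satisfy the constraints of $\cR^\circ_\kk$ for $\bP$.

Suppose first that every sender is visible. For uniform inputs and nonempty
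$V$, both $I_V^\kk$ and $D_V$ are positive. Indeed, if either vanished, all
inputs that agree outside $V$ would be confusable. Add to $\cU$ a letter of
small weight $\eps$ carrying the uniform distribution. Then
$(1-\eps)R+\eps^2(1,\dots,1)$ satisfies \eqref{eq:strict}.

Suppose instead that $J=1$, and let $A=\{t:R_t>0\}$. Replace $U$ by
$(U,X_{A^c})$. For $V\subseteq A$, the minima in \eqref{eq:IV} and
\eqref{eq:DV} can be taken separately for each value of $X_{A^c}$, so
$I_V^\kk$ and $D_V$ do not change. In the new ensemble, the quantities for any
$V$ equal those for $V\cap A$. Thus $(1-\eps)R$ satisfies \eqref{eq:strict}.

\subsubsection{Encoder Construction}
We use block Markov encoding \cite{CEG}, so that the tournament and the list
for a message come from different blocks. Fix an integer $\nu$, and let
$M_t=\lceil2^{nR_t}\rceil$. Draw independent random codewords
$x_t^n(a_t,b_t)$ for $a_t,b_t\in[M_t]$. The message of sender $t$ is
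$(m_t^1,\dots,m_t^\nu)\in[M_t]^\nu$. Put $m_t^0=m_t^{\nu+1}=1$. In block
$k=1,\dots,\nu+1$, sender $t$ transmits $x_t^n(m_t^{k-1},m_t^k)$.

Call $x^n$ \emph{typical} if the type of $(u^n,x^n)$ is within $\delta$ of
$P_U(u)P^u(x)$. For small $\delta>0$, we can fix codebooks with the following
three properties.
\begin{enumerate}
\item[(C1)] For each tuple $b$, Lemma \ref{lem:list} holds for the codebooks
$\{x_t^n(a_t,b_t)\}_{a_t}$. We denote its operators by $K_{a|b}$.
\item[(C2)] Condition \eqref{eq:eta} holds in each block.
\item[(C3)] For a fraction $1-o(1)$ of the message tuples, the following holds
for every $k\le\nu$. The sequence $x^n(m^{k-1},m^k)$ is typical, and every
typical $x^n(m^{k-1},b)$ with $b\ne m^k$ is nonconfusable with it at more than
$\delta n$ positions.
\end{enumerate}
Property (C1) holds with probability tending to one, by a union bound over
$2^{O(n)}$ tuples. For (C2) and (C3) it suffices, by Markov's inequality, to
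check the corresponding averages over the codebooks. For (C2) this is Remark
\ref{rem:eta}.

For (C3), the true sequence is typical with probability tending to one. Let $b$
differ from $m^k$ exactly on $V$, which forces $R_V>0$. The probability that
$u^n$, the true sequence and the competing one have joint type $\pi_{UXX'}$ is
at most $2^{-nE(\pi)}$, where
\[
E(\pi)=\sum_u\pi(u)\,D\bigl(\pi_{XX'_V|u}\,\big\|\,P^u\times P_V^u\bigr).
\]
Let $\mathcal B_\delta$ be the compact set of $\pi$ such that
$X'_{V^c}=X_{V^c}$, both $\pi_{UX}$ and $\pi_{UX'}$ are within $\delta$ of
$P_UP^u$, and $\pi\{X\not\sim X'\}\le\delta$. On $\mathcal B_0$ we have
$E(\pi)=I[X_V;X'_V|UX_{V^c}]$, whose minimum is $D_V(\bP)$. Since $E$ is lower
semicontinuous, $E\ge R_V+\zeta$ on $\mathcal B_\delta$ for small $\delta$. A
union bound over $V$, over at most $M_V$ competitors and over polynomially many
types proves (C3).

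\subsubsection{Decoding Strategy}
Fix a finite informationally complete POVM on $\cH_B$, with outcomes $y$. If
$x\not\sim x'$, it maps $\cW_x$ and $\cW_{x'}$ to disjoint compact convex sets
of distributions. Hence there are $\kappa>0$ and functions
$h_{x,x'}(y)=-h_{x',x}(y)\in[-1,1]$ such that $h_{x,x'}$ has mean at least
$\kappa$ in every state of $\cW_x$. For $x\sim x'$ put $h_{x,x'}=0$.

Given $m^{k-1}$, we define a POVM for $m^k$ on blocks $k,\dots,\nu+1$. Measure
each output of block $k$, obtaining $y^n$. Let $b,b'$ be candidates with
sequences $x^n=x^n(m^{k-1},b)$ and $x'^n=x^n(m^{k-1},b')$. If exactly one of
the sequences is typical, that candidate wins. Otherwise $b$ beats $b'$ if
$\sum_ih_{x_i,x'_i}(y_i)>0$, with ties broken by a fixed order.

On the later blocks define
\[
F_b=\sum_{b^{k+1},\dots,b^\nu}\ \bigotimes_{l=k}^\nu
K_{b^l|b^{l+1}}K_{b^l|b^{l+1}}^\dagger,
\qquad b^k=b,\quad b^{\nu+1}=(1,\dots,1),
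\]
where factor $l$ acts on block $l+1$. Summing over $b^k$, then over $b^{k+1}$,
and so on, \eqref{eq:list1} gives $\sum_bF_b\preceq L^\nu\I$. Apply Corollary
\ref{cor:select} to these operators and this tournament, with $L'=L^\nu$ and
$\eps=e^{-\kappa^2\delta^2n/2}$. Discarding $y^n$ gives a POVM
$\{\Lambda^k_{b|m^{k-1}}\}_b$.

The receiver applies these POVMs for $k=1,\dots,\nu$, using its previous
outcome in place of $m^{k-1}$. Each is implemented with the square roots of its
elements as Kraus operators.

\subsubsection{Error Analysis}
By (C2), (C3) and Lemma \ref{lem:info}(ii), with probability $1-o(1)$ the
messages are as in (C3) and all $\nu+1$ blocks are favourable. Condition on
such messages and states. The output is then a product state over all
positions.

Consider the POVM for $m^k$, with the true $m^{k-1}$, applied to this state. An
atypical candidate never beats $m^k$. Against a typical one, the comparison
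statistic is a sum of $n$ independent variables in $[-1,1]$ with total mean at
least $\kappa\delta n$. By Hoeffding's inequality, that candidate wins with
probability at most $\eps$. The outcome $y^n$ does not affect the state $\rho$
of the later blocks.

We have $F_{m^k}\succeq KK^\dagger$ for
$K=\bigotimes_{l=k}^\nu K_{m^l|m^{l+1}}$. Expanding the tensor product and
using \eqref{eq:cover},
\[
\|(\I-K)\sqrt\rho\|_2\le\bigl(1+2^{(T-cn)/2}\bigr)^\nu-1\to0.
\]
Also $\eps L^\nu\to0$. By Corollary \ref{cor:select}, each of the $\nu$ POVMs
gives the correct outcome on the undisturbed state with probability $1-o(1)$.
Fact \ref{f:gentle}, used $\nu$ times, shows that the successive measurement is
correct with probability $1-o(1)$.

The rates are at least $\nu R_t/(\nu+1)$, and other lengths are reached by
padding with fixed letters. Since $\nu$ is arbitrary,
$\cR^\circ_\kk\subseteq\cR_d^\kk$. \hfill$\square$

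\subsection{Converse part of Theorem \ref{thm:det}}
Theorem \ref{thm:rand} gives $\cR_d^\kk\subseteq\cR^\star_\kk$. If
confusability is transitive, then
\begin{equation}\label{eq:DH}
D_V(\bP)=H(Z|UX_{V^c}).
\end{equation}
Indeed, in \eqref{eq:DV} the class $Z$ is a function both of $X$ and of $X'$,
which gives the lower bound. Equality holds when $X$ and $X'$ are independent
and identically distributed given $(Z,X_{V^c})$.

Under the hypothesis of (b), confusability is transitive. When the jammers use
a constant state, the output depends on $X$ only through $Z$. So
$I_V^\kk(\bP)\le H(Z|UX_{V^c})=D_V(\bP)$, and the two bounds coincide.

For (a), consider a deterministic code with error $\bar e$. Call a message
tuple \emph{safe} if it is decoded with probability more than $1/2$ under every
state sequence. If the codewords of two tuples have the same class sequence
$z^n$, choose a state in $\cW_{x_i}\cap\cW_{x'_i}$ at each position. The tensor
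product of these states is a mixture of possible outputs for either tuple, so
the two tuples cannot both be safe.

Now group the message tuples by their input sequence $x^n$. On a group with at
least two members, the average error is always at least $1/2$. On a group
consisting of one unsafe tuple, the jammer can make the error at least $1/2$,
since it reads $x^n$. Hence a fraction at least $1-2\bar e$ of the tuples is
safe, and $\mathbf m$ can be recovered from $Z^n$ with error at most $2\bar e$.
By Fano's inequality,
\[
(1-2\bar e)\log|\cM_V|-1\le H(Z^n|\mathbf m_{V^c})\le\sum_iH(Z_i|X_{V^c,i}).
\]
The right side is $nH(Z|UX_{V^c})$ for the ensemble $\bP_n$ of
\eqref{eq:conv}. Together with \eqref{eq:conv}, this places every achievable
tuple in the closure of \eqref{eq:trans}. By \eqref{eq:DH}, that closure is
$\cR^\circ_\kk$. \hfill$\square$

\section{Entangled jammers: proof of Theorem \ref{thm:undec}}\label{sec:undec}
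The idea of building a multiple access channel from a nonlocal game is due to
Leditzky, Alhejji, Levin and Smith \cite{LALS}, who let the senders play the
game. Here the senders ask the questions and the jammers play.

Take a two-player game with question set
$\mathcal Q=\mathcal Q_1\times\mathcal Q_2$ and answer sets $\cS_1,\cS_2$. Let
$\ell=10N|\mathcal Q|$, $\cX_t=\mathcal Q_t\times\{0,1\}^\ell$ and
$\theta=1/(N\lceil\log|\cX|\rceil)$. The jammers \emph{lose} on $(x,s)$ if the
questions contained in $x$ have positive probability in the game and the
answers $s$ are rejected. If they lose, the channel outputs $x$. Otherwise it
outputs $x$ with probability $\theta$ and an erasure with probability
$1-\theta$.

The output $x$ has positive probability under input $x$ and probability zero
under every other input. So no two inputs are confusable, and Theorems
\ref{thm:rand} and \ref{thm:det}(b) give $\cR_d^\kk=\cR_r^\kk=\cR^\star_\kk$.

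Suppose that the value of the game over $\cC_\kk$ is $1$. The jammers can then
avoid losing on every input. Hence
$R_1+R_2\le\theta\log|\cX|\le1/N$ throughout the region.

Suppose that the value is at most $9/10$, and use uniform inputs. For any
$q\in\cC_\kk$, averaging over the two $\ell$-bit strings gives a correlation of
the same class for the game. It loses with probability at least $1/10$ on some
question pair that the game can ask. So the output is unerased with probability
at least $1/(10|\mathcal Q|)$, and
\[
I[X_V;B|X_{V^c}]=\log|\cX_V|-H(X_V|BX_{V^c})
\ge\frac{\log|\cX_V|}{10|\mathcal Q|}\ge N|V|.
\]
Thus $(N,N)$ belongs to the region.

Part (a) now follows from Fact \ref{f:mip}. For (b), the magic square game has
classical value $8/9$ and quantum value $1$ \cite{BBTapp}. The CHSH game has
quantum value $\cos^2(\pi/8)<9/10$ and non-signalling value $1$ \cite{Bell}.
\hfill$\square$

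\section{Conclusion}
We have determined the random code capacity region of a finite CQ-AVMAC against
classical jammers with any memoryless observation, and against entangled or
non-signalling jammers with separated observations. In these cases collective
strategies do not reduce the region below what letterwise ones allow. The
resource that the jammers share does matter, and for entanglement it makes the
region uncomputable. For direct observation we have also obtained deterministic
codes, which are optimal under the conditions of Theorem \ref{thm:det}(a) and
(b).

Two cases remain outside these results. For entangled or non-signalling jammers
whose observations are not separated, we have proved only the converse
\eqref{eq:conv}. For deterministic codes outside cases (a) and (b), Theorem
\ref{thm:det} gives only bounds; a general formula would have to include
Shannon's zero-error capacity \cite{Ahl70}. We also note that Lemma
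\ref{lem:dhj} inherits the very slow convergence of the density Hales--Jewett
theorem, so our proof gives no useful error bound at finite length for
arbitrary observations.

\end{document}
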